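# The duality gap of unrelated parallel machines that share tasks along a graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Lagrangian relaxation of the assignment constraints in $R||C_{\max}$, whose final bound is that of the configuration LP. The bound is known to be exact for two machines, but not for three machines that share tasks pairwise. We ask how its quality depends on which machines share tasks. Assume that each task can be processed either by a single machine or by two machines adjacent in a graph $G$, and let $\gamma(G)$ be the worst ratio between the optimal makespan and the bound. For every $G$ we determine $2-\gamma(G)$ up to an absolute constant factor. It is of order $1/k$, where $k$ is the largest integer such that $G$ contains a subdivision of the complete $k$-ary tree of height $\lceil k\ln k\rceil$. For such instances, the worst ratio is thus $2-\Theta(1/\Delta)$ for maximum degree $\Delta$, and $2-\Theta((\ln\ln m)^2/\ln m)$ for $m$ machines. We also show that $\gamma(G)=1$ precisely for star forests, that $\gamma(G)=3/2$ for trees of diameter three, and that the supremum over trees of diameter four is the golden ratio.

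**Keywords** unrelated parallel machine problem, makespan, Lagrangian relaxation, configuration LP, graph balancing, topological minor.

## 1 Introduction

In the *unrelated parallel machine problem* $R||C_{\max}$, each of $n$ tasks must be given to one of $m$ machines. Task $j$ takes time $p_{ij}$ on machine $i$, and the largest machine load, the *makespan*, is to be minimized.

Åblad, Strömberg, and Spensieri [1] met this problem when distributing welding tasks among industrial robots, and solved it using a Lagrangian relaxation with knapsack subproblems. They proved that the relaxation has no duality gap for $m=2$ [1, Thm. 4], and gave an instance with $m=3$, bound 4, and optimal value 5 [1, Rem. 6].

In that instance every task is prohibitively long on one machine, so it is effectively shared by the other two. The two results can therefore be read as statements about graphs: an edge has no duality gap, whereas a triangle has one. This reading suits the application, since a robot shares tasks only with robots that reach the same points, however large the factory is. It raises the question studied here: *how large can the duality gap be on a given graph?*

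Our main result, Theorem 1, answers this for instances with at most two machines per task. It determines, for every graph and up to a constant factor, the distance between the worst-case ratio and 2. The trees on which Verschae and Wiese [13] obtained ratios close to 2 turn out to be, up to subdivision, the only cause of such ratios. The main contribution is a rounding procedure that either finds a good schedule or leaves behind a record from which such a tree can be extracted.

Section 2 discusses earlier work, and Section 3 defines the bound and states the main result. The upper bound is proved in Section 4. The lower bound is proved in Section 5, which also shows that the restriction to two machines per task is needed. Exact values follow in Section 6 and open questions in Section 7.

## 2 Related work

In 1990, Lenstra et al. [7] gave a 2-approximation algorithm for $R||C_{\max}$ by rounding a *linear programming* (LP) relaxation. In 1993, Shmoys and Tardos [11] introduced the matching-based rounding that we use as a final step. In 2005, Shchepin and Vakhania [10] improved the factor to $2-1/m$. The Lagrangian relaxation considered here was proposed in 1997 by Martello et al. [8]. In approximation theory its counterpart is called the *configuration LP*.

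Better ratios are known when each task takes the same time on all machines able to process it. In 2008, Ebenlendr et al. [2] obtained $7/4$ for such instances with at most two machines per task. They exploited the fact that two tasks longer than half the makespan exclude each other, which we also do. For the configuration LP, Svensson [12] proved the bound $33/17$ with any number of machines per task. Jansen and Rohwedder improved this to $11/6$ [4], and to $1.749$ with two machines per task [5]. In 2026, Shavit [9] studied the smallest instances attaining the ratio $3/2$ with two machines per task and two task lengths.

The work closest to ours is that of Verschae and Wiese [13]. They showed that, with machine-dependent times, the ratio of the configuration LP approaches 2 even with two machines per task. Their instances are built on $k$-ary trees of height about $k\ln k$, and our lower bound is a small adaptation of their construction. What we add is the converse. We are not aware of an earlier bound below 2, independent of $m$, on this ratio for graphs of bounded degree.

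The graph of machines that share tasks has also been studied algorithmically. In 2009, Lee et al. [6] gave an approximation scheme for graph balancing on trees. In 2017, Jansen et al. [3], who call it the *dual graph*, extended this to unrelated machines and bounded treewidth. These results do not concern the strength of a relaxation. For our question treewidth is not the relevant parameter, since the worst ratios occur already on trees.

## 3 The Lagrangian bound on a graph

Let $\mathcal I$ be the set of machines, $\mathcal J$ the set of tasks, and $p_{ij}\in\mathbb Z_+\cup\{\infty\}$ the processing times. Write $p_i(C):=\sum_{j\in C}p_{ij}$, and let $z^*$ be the optimal makespan. For a simple graph $G$ with vertex set $\mathcal I$, an instance is a *$G$-instance* if each set $\{i\mid p_{ij}<\infty\}$ is a single vertex or an edge of $G$. Any number of tasks may use the same edge.

A *fractional schedule for $z$* consists of random sets $C_i\subseteq\mathcal J$, $i\in\mathcal I$, such that

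$$p_i(C_i)\le z\ \text{ always},\qquad \sum_{i\in\mathcal I}x_{ij}=1\quad (j\in\mathcal J),\qquad\text{where } x_{ij}:=\Pr[j\in C_i]. \tag{1}$$

Let $z_L$ be the least $z$ for which one exists. This integer is the value of the configuration LP.

It is also the bound reached by the dual iteration in [1]. There, the makespan variable is confined to an interval $[\underline z,\overline z]$ with $\overline z\ge z^*$. The dual optimum $h^*$ is computed, and $\underline z$ is replaced by $\lceil h^*\rceil$. By [1, Eq. (13)], $h^*$ is the least expected makespan of a random subproblem solution that assigns each task once in expectation. Hence, for $\underline z\le z_L$, we have $\underline z\le h^*\le z_L$, and $h^*=\underline z$ only if $\underline z=z_L$. Started from the LP bound, the updates therefore end at $z_L$.

Define
$$\gamma(G):=\sup\{z^*/z_L\mid G\text{-instances with }z_L>0\}.$$
This value cannot increase when passing to a subgraph. The ratio is invariant under scaling, so from now on we allow rational times and work with fractional schedules for $z=1$. With the convention $\infty\cdot0=0$, these satisfy

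$$\sum_{j\in\mathcal J}p_{ij}x_{ij}\le1,\qquad \sum_{j:\,p_{ij}>1/2}x_{ij}\le 1,\qquad i\in\mathcal I. \tag{2}$$

For $k\ge1$, let $T_k$ be the complete $k$-ary tree of height $d_k:=\lceil k\ln k\rceil$. In particular, $T_1$ is a single vertex. Let $\tau(G)$ be the largest $k$ such that $G$ has a subgraph that is a subdivision of $T_k$.

▶ **Theorem 1.** *For every graph $G$,*
$$2-\frac1{\tau(G)}\ \le\ \gamma(G)\ \le\ 2-\frac1{90\,(\tau(G)+1)}.$$

▶ **Corollary 2.** *The supremum of $\gamma$ over a class of graphs is less than 2 if and only if there is a tree of which no graph in the class contains a subdivision. Moreover, the supremum is*

1. *between $2-\frac1{\Delta-1}$ and $2-\frac1{90\Delta}$ for the graphs of maximum degree at most $\Delta$, where $\Delta\ge2$;*
2. *$2-\Theta\big(\frac{\ln D}{D}\big)$ for the graphs having no path with more than $D$ edges;*
3. *$2-\Theta\big(\frac{(\ln\ln m)^2}{\ln m}\big)$ for the graphs with at most $m$ vertices.*

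**Proof.** Every tree is a subgraph of some $T_k$. Thus $\tau$ is bounded on a class exactly when the subdivisions of some tree are excluded, and Theorem 1 gives the first claim.

Each of the three listed classes contains $T_k$ whenever one of its members contains a subdivision of $T_k$. The largest value of $\tau$ in the class is therefore the largest $k$ for which $T_k$ is a member. For $k\ge2$, the tree $T_k$ has maximum degree $k+1$, a longest path of $2d_k$ edges, and $\exp(\Theta(k\ln^2k))$ vertices. Solving for $k$ and applying Theorem 1 yields the three estimates. ◀

▶ Remark 3. The ordinary LP relaxation has no such property (cf. [2]). Take a path of $m\ge2$ machines, with one unit task on each edge and one unit task confined to each end machine. These $m+1$ tasks can be spread fractionally with load $1+1/m$, while $z^*=2$.

## 4 Rounding a fractional schedule

In this section we fix a $G$-instance, a fractional schedule for $z=1$, and an integer $k\ge2$. Put
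$$K:=10k,\qquad \varepsilon:=\frac1{9K}=\frac1{90k}.$$
We show that either $z^*\le2-\varepsilon$ or $G$ contains a subdivision of $T_k$.

### 4.1 Handing over tasks

We use the rounding of Shmoys and Tardos [11] in the following form.

▶ **Lemma 4.** *Let $\mathcal J'\subseteq\mathcal J$ and $N_i(t):=\sum\{x_{ij}\mid j\in\mathcal J',\ p_{ij}>t\}$. The tasks in $\mathcal J'$ can be assigned so that each machine $i$ has load at most $\int_0^\infty\lceil N_i(t)\rceil\,dt$.*

**Proof.** For each machine $i$, pour the amounts $x_{ij}$, $j\in\mathcal J'$, into consecutive slots of unit capacity, in order of non-increasing $p_{ij}$. This gives a fractional matching of tasks to slots that covers $\mathcal J'$. Its support is bipartite and hence contains an integral matching that covers $\mathcal J'$. The tasks with $p_{ij}>t$ meet only the first $\lceil N_i(t)\rceil$ slots of $i$, so at most that many of them are assigned to $i$. Integrating over $t$ gives the claim. ◀

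Lemma 4 alone may give loads close to 2. We therefore first let the endangered machines pass their longest tasks to their neighbours.

Initially all tasks are *open*. When machine $i$ *hands over* an open task $j$, the task is permanently assigned to its other machine, ceases to be open, and gets the *weight* $w_j:=x_{ij}$. At any stage, let

- $F_i$ be the set of tasks handed to $i$;
- $R_i$ be the set of tasks handed over by $i$, and $r_i:=\sum_{j\in R_i}w_j$;
- $O_i$ be the set of open tasks with $x_{ij}>0$.

With $N_i$ defined from the open tasks, put
$$\Lambda_i:=p_i(F_i)+\int_0^\infty\lceil N_i(t)\rceil\,dt .$$
By Lemma 4, at every stage there is a schedule with loads at most $\Lambda_i$.

**Hand-over procedure.** As long as all machines have $r_i\le1/8$ and some machine has $\Lambda_i>2-\varepsilon$, let one such machine $i$ hand over a task of $O_i$ with largest $p_{ij}$.

The next lemma shows that a step is always possible. It also shows that a machine hands over noticeably more weight than any single task it has received only if it has received many tasks of nearly that weight.

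▶ **Lemma 5.** *Suppose that machine $i$ is selected in a step. Then $O_i\ne\emptyset$. Let $j_0$ be the selected task and $r:=r_i+x_{ij_0}$. Then $r<1/3$, so $j_0$ has a second machine, and at least one of the following holds:*

*(a) $r\le2/K$;*

*(b) some $j\in F_i$ has $w_j\ge r$;*

*(c) at least $K$ tasks $j\in F_i$ have $w_j\ge(1-1/K)r$.*

**Proof.** We omit the index $i$ from $p,x,C,F,R,O,N$, and $\Lambda$. Each $j\in F$ has exactly two machines, so $x_j=1-w_j\ge7/8$. By (2), $p(F)\le8/7<2-\varepsilon$, and hence $O\neq\emptyset$.

If (a) or (b) holds, then $r\le1/8$ and we are done. Assume therefore that
$$r>2/K=18\varepsilon\qquad\text{and}\qquad w_j<r\quad(j\in F). \tag{3}$$
Let $b:=p_{j_0}\le1$ and $R':=R\cup\{j_0\}$. Every task of $R'$ has length at least $b$, since $j_0$ was open when that task was selected. Define
$$L_O:=\sum_{j\in O\setminus\{j_0\}}p_jx_j,\qquad L_F:=\sum_{j\in F}p_jx_j,\qquad \xi:=\sum_{j\in F}p_jw_j .$$
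Then
$$p(F)=L_F+\xi,\qquad \xi\le p(F)/8\le1/7,\qquad L_O+L_F\le1-rb. \tag{4}$$
We have $N(t)=0$ for $t\ge b$. For $t<b$, write $N(t)=x_{j_0}+N'(t)$, where $x_{j_0}\le r$ and $\int_0^bN'(t)\,dt=L_O$.

First, we show that the received tasks carry a substantial load. The estimate $\lceil N\rceil\le N+1$ on $[0,b)$, together with (4), gives $\Lambda\le1+\xi+b$. Thus $b>6/7-\varepsilon>1/2$. The second inequality in (2) now yields $r\le1$, and also $N(t)\le1$ for $t\ge1/2$. Consequently,
$$\int_0^\infty\lceil N(t)\rceil\,dt\le\int_0^{1/2}\big(1+r+N'(t)\big)\,dt+b-\tfrac12\le b+\tfrac r2+L_O,$$
and so
$$2-\varepsilon<\Lambda\le1+b(1-r)+\tfrac r2+\xi\le2-\tfrac r2+\xi .$$
By (3), this gives $\xi>r/2-\varepsilon>4r/9$. Since $\xi\le1/7$ and $\xi\le r\,p(F)$, we obtain
$$r<\tfrac9{28}<\tfrac13\qquad\text{and}\qquad p(F)>\tfrac49. \tag{5}$$

Second, we show that $j_0$ nearly fills the machine. For $t<b$ we have $\lceil N(t)\rceil\le1+N'(t)/(1-r)$. Indeed, if $\lceil N(t)\rceil=q+1$ with $q\ge1$, then $N'(t)>q-r\ge q(1-r)$. By (3), we also have $p(F)\le L_F/(1-r)$. Using (4) and $r<1/3$,
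$$2-\varepsilon<\Lambda\le b+\frac{1-rb}{1-r}=2-(1-b)\frac{1-2r}{1-r}\le2-\frac{1-b}2 .$$
Hence $1-b<2\varepsilon$.

Third, we use the random set $C$ itself. Let $A$ be the event that $C$ meets $R'$. No two tasks of $R'$ fit together, so $\Pr[A]=r$. On $A$ we have $p(C\cap F)\le1-b$. For each $j\in F$,
$$\Pr[A\text{ and }j\in C]\ge r-w_j>0 .$$
It follows that $p_j\le1-b<2\varepsilon$ for all $j\in F$, and that
$$\sum_{j\in F}p_j(r-w_j)\le r(1-b)<2\varepsilon r .$$
All terms of this sum are non-negative. Thus the tasks of $F$ with $r-w_j>r/K$ have total length less than $2\varepsilon K=2/9$. By (5), the other tasks of $F$ have total length more than $2/9$. Each of them is shorter than $2\varepsilon=2/(9K)$, so there are more than $K$ of them. This is (c). ◀

### 4.2 Extracting a tree

Regard each task that has been handed over as an arc from the sender to the receiver. Alternative (c) suggests a branching structure, but its arcs may be parallel, or may originate in the same part of $G$. The next lemma finds disjoint branches.

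▶ **Lemma 6.** *Consider a directed multigraph whose arcs $j$ run along edges of $G$ and have weights $w_j>0$. Let $F_v$ be the set of arcs entering $v$, and $r_v$ the total weight of the arcs leaving $v$. Suppose that every vertex $v$ has $r_v<1/3$ and satisfies (a), (b), or (c) with $r=r_v$. Suppose also that some vertex $v_0$ has $r_{v_0}>1/8$ and does not satisfy (b). Then $G$ contains a subdivision of $T_k$.*

**Proof.** Call a vertex a *relay* if it satisfies (b), and a *source* otherwise. For each relay $v$, select one entering arc of weight at least $r_v$, called its *feeding arc*. For a source $s$, let $Q_s$ be the set of vertices reachable from $s$ along feeding arcs, including $s$. Each relay is entered by exactly one feeding arc and each source by none. Hence the sets $Q_s$ are pairwise disjoint, and $s$ is the only source in $Q_s$. Let $Q_0$ be the set of the remaining vertices, all of which are relays.

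Let $Q$ be any of these sets. The feeding arc of each relay in $Q$ has its tail in $Q$. The non-feeding arcs with tail in $Q$ therefore have total weight at most
$$\sum_{v\in Q}r_v-\sum_{\text{relays }v\in Q}r_v ,$$
which equals $r_s$ for $Q=Q_s$ and $0$ for $Q=Q_0$.

An arc $j$ entering a source is not a feeding arc, so its tail lies in $Q_s$ for a unique source $s$. Call this source the *origin* $o(j)$. It satisfies $r_{o(j)}\ge w_j$. The *shares* $\sigma_j:=w_j/r_{o(j)}$ of the arcs entering sources obey
$$\sum_{j:\,o(j)=s}\sigma_j\le1\qquad\text{for every source }s. \tag{6}$$

Call a source $v$ *heavy* if $r_v>2/K$. Note that $v_0$ is heavy. A heavy source satisfies (c), so we may fix $K$ arcs entering it with $w_j\ge(1-1/K)r_v$. We keep some of these arcs and define a demand $q_v$.

- If at least $K/2$ of them have $r_{o(j)}<r_v$, keep those and put $q_v:=k$. Each has share at least $1-1/K$, so their shares total at least $(K-1)/2\ge k+1$.
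- Otherwise, keep those with $r_{o(j)}\ge r_v$ and put $q_v:=1$. There are at least $K/2$ of them. Since $r_{o(j)}<1/3$, each has share at least $3(1-1/K)\cdot2/K$. Their shares total at least $3(1-1/K)\ge2$.

Now discard all arcs with origin $v_0$. By (6), every heavy source $v$ retains a total share of at least $q_v$. By (6) again, for any set $U$ of heavy sources, the retained arcs entering $U$ have at least $\sum_{v\in U}q_v$ distinct origins. Apply Hall's theorem with $q_v$ copies of each heavy source $v$. This assigns to $v$ a set of $q_v$ *children* among the origins of its retained arcs, so that no source has two parents and $v_0$ has none.

The descendants of $v_0$ thus form a tree $H$ rooted at $v_0$, whose leaves are not heavy. For a child $s$ of a vertex $v$ of $H$, follow feeding arcs within $Q_s$ from $s$ to the tail of a retained arc entering $v$, and then follow that arc. Since the sets $Q_s$ are disjoint, these paths form a subdivision of $H$ in $G$.

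It remains to show that $H$ contains a subdivision of $T_k$. A child $s$ of $v$ has $r_s\ge r_v$ if $q_v=1$, and $r_s\ge(1-1/K)r_v$ if $q_v=k$. Suppose that some path from $v_0$ to a leaf has at most $d_k$ vertices with $k$ children. We have $1-1/K\ge\exp(-1/(9k))$, $d_k\le2k\ln k$, and $k^{7/9}\ge2^{7/9}>8/5$. The value of $r$ at that leaf is therefore at least
$$\tfrac18(1-1/K)^{d_k}\ge\tfrac18k^{-2/9}>\frac1{5k}=\frac2K .$$
The leaf is then heavy, a contradiction. Hence every path from $v_0$ to a leaf has more than $d_k$ vertices with $k$ children, and all other inner vertices have one child. Such a tree contains a subdivision of $T_k$. ◀

**Proof of the upper bound in Theorem 1.** Scale the instance so that $z_L=1$, take $k=\tau(G)+1$, and run the procedure. It stops after at most $n$ steps.

At the end, each machine has $r_i<1/3$ and satisfies (a), (b), or (c) with $r=r_i$. If the machine never handed over a task, (a) holds. Otherwise, Lemma 5 applies to its last step, after which $r_i$ is unchanged and $F_i$ can only grow.

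Suppose that some machine $v_0$ ends with $r_{v_0}>1/8$. It is then the only such machine, so all arcs entering it have weight at most $1/8$, and it does not satisfy (b). Lemma 6 gives a subdivision of $T_k$, contrary to the choice of $k$. The procedure therefore stops with $\Lambda_i\le2-\varepsilon$ for all $i$, and Lemma 4 gives $z^*\le2-1/(90k)$. ◀

▶ Remark 7. Given $k$ and the numbers $x_{ij}$, the procedure and the final matching take polynomial time. The random sets $C_i$ and the tree $H$ appear only in the analysis.

## 5 Instances with a large gap

We adapt the construction of Verschae and Wiese [13]. The changes are that edges may be subdivided, and that one processing time is shortened so that the bound is at most 1 rather than $1+1/k$.

Fix $k\ge2$ and put $\rho:=2-1/k$. A *$\beta$-blocker at machine $v$* is a set of machines containing $v$, together with a set of tasks. One of these is the *entry task*, which only $v$ among these machines can process. Two properties are required:

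- The machines cannot process all the tasks with makespan less than $\rho$.
- There are random sets of load at most 1 that cover the entry task with probability $\beta$ and every other task with total probability 1.

Only the entry task will be made available to machines outside the blocker. In a schedule with makespan below $\rho$, it must therefore be processed outside. The value $\beta$ can always be reduced by dropping the entry task at random. We use three constructions, each with a new entry task $j$.

**Start.** Let adjacent machines $u,v$ share $k$ tasks of length $1$ on $u$ and $1/k$ on $v$, and let $p_{vj}=1$. With makespan below $\rho$, machine $u$ takes at most one task, which leaves load at least $\rho$ for $v$. Fractionally, $u$ takes one of the $k$ tasks uniformly at random. Machine $v$ takes $\{j\}$ with probability $1/k$, and all $k$ shared tasks otherwise. This is a $1/k$-blocker at $v$.

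**Extend.** Given a $\beta$-blocker at $u$ with entry task $j'$, and a new neighbour $v$ of $u$, let $p_{vj'}=p_{vj}=1$. Machine $v$ cannot take both tasks with load below $\rho$. Fractionally, it takes $\{j\}$ with probability $\beta$ and $\{j'\}$ otherwise. This is a $\beta$-blocker at $v$.

**Merge.** Given disjoint $\beta$-blockers, with $\beta\le1/2$, at $k$ neighbours of a new machine $v$, give their entry tasks length $1/k$ on $v$. Let $p_{vj}=1-1/k$. Together these $k+1$ tasks have load $\rho$ on $v$. With probability $\beta':=\beta k/(k-1)\le1$, machine $v$ takes $j$ and one uniformly chosen old entry task. Otherwise it takes all $k$ old entry tasks. It thereby covers each old entry task with probability $\beta'/k+1-\beta'=1-\beta$. This is a $\beta'$-blocker at $v$.

**Proof of the lower bound in Theorem 1.** The case $\tau(G)=1$ is trivial, so let $k=\tau(G)\ge2$ and consider a subdivision of $T_k$ in $G$. Below each vertex of height 1 in $T_k$, apply Start at one leaf and Extend up to that vertex. Continue upwards, applying Extend at subdividing vertices and Merge at the other non-root vertices. A non-root vertex of height $h\ge1$ in $T_k$ obtains a blocker with
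$$\beta=\min\Big\{\frac12,\ \frac1k\Big(\frac k{k-1}\Big)^{h-1}\Big\}.$$
For $h=d_k-1$ this value is $1/2$. For $k=2$ this is immediate, and for $k\ge3$ the second term is at least $\exp(-2/k)>1/2$.

Two neighbours of the root therefore carry disjoint $1/2$-blockers. Give both entry tasks length 1 on the root, which fractionally takes one of them uniformly at random. Then $z_L\le1$. A schedule with makespan below $\rho$ would have to put both tasks on the root, so $z^*\ge\rho$. ◀

In a general instance, call two machines adjacent if some task can be processed by both. If the resulting graph is triangle-free, every task has at most two machines and Theorem 1 applies. Otherwise its upper bound can fail.

▶ **Proposition 8.** *For each $k\ge2$, there is an instance with at most three machines per task, in which every machine is adjacent to at most four others and $z^*/z_L\ge2-1/k$.*

**Proof.** Take $k$ disjoint copies of Start, with entry tasks $j_1,\dots,j_k$, and add machines $c_1,\dots,c_{k-1}$. Machine $c_l$ can process $j_l$ and $j_{l+1}$, each in time 1. It has at most four neighbours, and every other machine has at most three.

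Let $c_l$ take $\{j_{l+1}\}$ with probability $l/k$ and $\{j_l\}$ otherwise. The new machines then cover each entry task with total probability $1-1/k$, so $z_L\le1$. A schedule with makespan below $\rho$ would have to place all $k$ entry tasks on the $k-1$ new machines, which gives load at least 2. ◀

## 6 Exact values for small diameter

We again fix a fractional schedule for $z=1$. The following lemma extends the averaging argument behind [1, Thm. 4].

▶ **Lemma 9.** *Let $U$ be a set of leaves of $G$ adjacent to $v$, and let $\mathcal J'$ be the set of tasks whose machines all lie in $U\cup\{v\}$. Then $\mathcal J'$ can be scheduled with load at most 1 on each $u\in U$ and at most $\sum_{j\in\mathcal J'}p_{vj}x_{vj}$ on $v$.*

**Proof.** Give each $u\in U$ its random set $C_u$, and give $v$ the rest of $\mathcal J'$. Each task $j\in\mathcal J'$ goes to $v$ with probability $x_{vj}$. In some outcome, the load of $v$ is at most its expectation. ◀

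▶ **Theorem 10.**

1. *If every component of $G$ is a star (possibly a single vertex), then $\gamma(G)=1$. Otherwise $\gamma(G)\ge5/4$.*
2. *Every tree $G$ of diameter three has $\gamma(G)=3/2$.*
3. *The supremum of $\gamma$ over the trees of diameter four is $\varphi=(1+\sqrt5)/2$.*

**Proof.** Lemma 9 gives $\gamma=1$ for stars, and hence for star forests. Any other graph contains a triangle or a path on four vertices.

For the triangle, the instance of [1, Rem. 6] has $z_L\le4$ and $z^*=5$. Each of its tasks has length 6 on one machine, and replacing these lengths by $\infty$ changes neither value. For the path, join two copies of Start with $k=2$ through a common entry task. Then $z_L\le1$ and $z^*\ge3/2$. This proves the first claim and the lower bound in the second.

For the upper bounds, fix $\theta\in(0,1)$. Let $v$ be a neighbour of a machine $c$, and suppose that all other neighbours of $v$ are leaves. Let $E$ be the set of tasks shared by $v$ and $c$. Apply Lemma 9 to $v$ and these leaves, and let $L$ be the resulting bound on the load of $v$. There are two cases.

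- (A) If $L\le\theta$, give $v$ also the set $C_v\cap E$, so that its load is at most $1+\theta$. Choose an outcome in which the rest of $E$ has load at most $\sum_{j\in E}p_{cj}x_{cj}$ on $c$.
- (B) If $L>\theta$, give $v$ also all $j\in E$ with $x_{vj}\ge1-\theta$. By (2), its load is at most $L+(1-L)/(1-\theta)\le1+\theta$. Each task left to $c$ has $x_{cj}>\theta$.

A tree of diameter three has two adjacent inner vertices. Take $\theta=1/2$. If one of them is in case (A), then Lemma 9 and (2) give the other one a total load of at most 1. If both are in case (B), each can accept all tasks of $E$ of which it holds at least one half, and these two sets cover $E$. In both situations $z^*\le3/2$.

In a tree of diameter four, let $c$ be the centre. Take $\theta=1/\varphi$ and treat every neighbour of $c$ as above. By (2), the load of $c$ is at most $1/\theta=\varphi$. All other loads are at most $1+\theta=\varphi$.

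For the matching lower bound, take integers $\mu<\nu\le2\mu$. Let $c$ have neighbours $v_1,\dots,v_\nu$, and let task $j_l$ have length $1/\mu$ on $c$ and 1 on $v_l$. Attach $\mu$ leaves to each $v_l$. Each leaf shares with $v_l$ two *short* tasks, of length $1/\nu$ on $v_l$ and 1 on the leaf.

A fractional schedule for $z=1$ is obtained as follows, all choices being uniform:

- Machine $c$ takes $\mu$ of its $\nu$ tasks.
- Each leaf takes one of its two tasks.
- Machine $v_l$ takes $\{j_l\}$ with probability $1-\mu/\nu$, and otherwise $\nu$ of its $2\mu$ short tasks. It thus covers each short task with probability $1/2$.

In a schedule with makespan below 2, each $v_l$ has at least $\mu$ short tasks. Either some $v_l$ also takes $j_l$, or $c$ takes all $\nu$ of its tasks. Hence $z^*\ge\min\{1+\mu/\nu,\ \nu/\mu\}$, which tends to $\varphi$ as $\nu/\mu\to\varphi$. ◀

## 7 Conclusion

For instances with at most two machines per task, we have related the worst-case quality of the Lagrangian bound to the graph along which tasks are shared. The absence of a duality gap for two machines extends exactly to the star forests. At the other extreme, the ratio approaches 2 exactly when the graph contains subdivisions of ever larger complete trees, and $\tau(G)$ determines the rate up to a constant factor. In particular, if each machine has boundedly many neighbours, the ratio stays a fixed amount below 2 for any number of machines and tasks.

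Three questions remain open. First, the constant 90 has not been optimized, and the exact values for the triangle and for long paths are not determined here. Second, Proposition 8 shows that chains of triangles are a further obstruction when tasks may have three machines, and a complete list of obstructions for general instances is not known. Third, it would be useful to know how much the variable fixing of [1] can reduce the worst-case ratio on a given graph.

## References

1. E. Åblad, A.-B. Strömberg, and D. Spensieri. Exact makespan minimization of unrelated parallel machines. *Open J. Math. Optim.*, 2, article no. 2, 2021.
2. T. Ebenlendr, M. Krčál, and J. Sgall. Graph balancing: a special case of scheduling unrelated parallel machines. *Algorithmica*, 68(1):62–80, 2014. Preliminary version in SODA 2008.
3. K. Jansen, M. Maack, and R. Solis-Oba. Structural parameters for scheduling with assignment restrictions. In *Proc. CIAC*, 2017. arXiv:1701.07242.
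4. K. Jansen and L. Rohwedder. On the configuration-LP of the restricted assignment problem. In *Proc. SODA*, pages 2670–2678, 2017.
5. K. Jansen and L. Rohwedder. Local search breaks 1.75 for graph balancing. In *Proc. ICALP*, 2019. arXiv:1811.00955.
6. K. Lee, J. Y.-T. Leung, and M. L. Pinedo. A note on graph balancing problems with restrictions. *Inf. Process. Lett.*, 110(1):24–29, 2009.
7. J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 46:259–271, 1990.
8. S. Martello, F. Soumis, and P. Toth. Exact and approximation algorithms for makespan minimization on unrelated parallel machines. *Discrete Appl. Math.*, 75(2):169–188, 1997.
9. A. Y. Shavit. A minimum witness for the 3/2 configuration-linear-program gap in two-weight graph balancing, unique at its size. arXiv:2608.13318, 2026.
10. E. V. Shchepin and N. Vakhania. An optimal rounding gives a better approximation for scheduling unrelated machines. *Oper. Res. Lett.*, 33(2):127–133, 2005.
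11. D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.*, 62:461–474, 1993.
12. O. Svensson. Santa Claus schedules jobs on unrelated machines. *SIAM J. Comput.*, 41(5):1318–1341, 2012.
13. J. Verschae and A. Wiese. On the configuration-LP for scheduling on unrelated machines. *J. Sched.*, 17(4):371–383, 2014. arXiv:1011.4957.
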